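# Fast Convolution on SO(3) and All Compact Connected Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of convolution with a locally supported filter on SO(3), and on every compact connected Lie group, in terms of the cost of matrix multiplication. We count the arithmetic operations of algorithms with precomputed constants, whose error decays faster than every power of the bandwidth $L$. First, we construct a Fourier transform whose cost is linear in the data size up to logarithmic factors. It accepts arbitrary sample points and expresses the Fourier matrices in slightly redundant frames. Second, convolution with any filter of radius at most $L^{-1/2}$ has the same almost linear cost. On SO(3) this is $L^3$ up to logarithms, against $L^4$ for the standard method. Third, at every larger radius $L^{-\rho}$, convolution and an explicit batch of rectangular matrix products reduce to each other. This gives the exact exponent of convolution among stable bilinear algorithms, expressed through the exponent of numerical matrix multiplication.

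## 1. Introduction

Signals on the sphere and the rotation group arise in cosmology, molecular modeling and omnidirectional vision. Networks that respect their symmetry are built from group convolutions (Cohen et al., 2018; Kondor & Trivedi, 2018). On SO(3), a signal of bandwidth $L$ has about $L^3$ coefficients, and a convolution multiplies one pair of dense matrices for each degree. This takes about $L^4$ operations, or $L^{1+\omega+o(1)}$ with fast matrix multiplication of exponent $\omega$.

The needlet convolution of Yi et al. (2022) seeks scalability by splitting the signal into frequency bands and applying learnable, locally supported filters. Its layers are still evaluated by matrix products in the frequency domain, so locality saves no work. Other scalable designs restrict the problem. Cobb et al. (2021) limit the azimuthal bandwidth. Ocampo et al. (2023) sum directly over the support of a spherical filter, which has linear cost when the filter covers boundedly many pixels.

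This paper asks how large a filter can be while convolution stays cheap, and what convolution costs beyond that size. The answer depends on $Lr^2$, where $r$ is the filter radius. Two rotations of size $r$ commute up to an error $r^2$, so $Lr^2$ measures their commutator in pixels. For $Lr^2\le1$ we give an almost linear algorithm. For larger $r$, convolution on SO(3) is numerically equivalent to applying dense matrices of order $Lr^2$ to many vectors. The same law holds on every compact connected Lie group, with $Lr^2$ raised to the number of positive roots.

The general result needs a new fast Fourier transform. Almost linear transforms are known for the sphere and SO(3) (Driscoll & Healy, 1994; Kostelec & Rockmore, 2008; Potts et al., 2009); see Hielscher & Wünsche (2026) for recent work. The algorithms of Maslen (1998) for classical groups have a polynomial overhead in higher rank, and Umans (2019) obtains $|G|^{\omega/2+o(1)}$ for finite groups. To our knowledge, no almost linear transform was known for general compact Lie groups.

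Our transform uses coherent states (Perelomov, 1972) and the nested interpolation of butterfly algorithms (Michielssen & Boag, 1996; Candès et al., 2009). The block structure of a local filter is suggested by the orbit method (see Nelson & Venkatesh, 2021). Embedding matrix products in group convolution goes back to Cohn & Umans (2003). The new ingredients are a sampling estimate that is uniform over all highest weights, including singular ones, and two reductions whose sizes match at every radius.

## 2. Fast Convolution Framework

### 2.1. Signals, Filters and Cost

Let $G$ be a compact connected Lie group of rank $k\ge1$ with $N$ positive roots. Its dimension is $n=k+2N$. For SO(3), $k=N=1$. We use the Haar probability measure $\mu$ and a bi-invariant Riemannian metric of diameter one. The closed ball of radius $r$ about the identity is $B_r$.

The group has a finite cover $\widetilde G$ that is the product of a torus and a simply connected semisimple group. The irreducible representations $(\pi_\lambda,V_\lambda)$ of $\widetilde G$ are indexed by highest weights $\lambda\in\mathbb Z^k$. We write these in the basis of fundamental weights and coordinate characters of the torus. Those that descend to $G$ are the *weights of $G$*.

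The space $\Pi_L$ is spanned by the matrix coefficients of the weights of $G$ with $\max_i|\lambda_i|<L$. It has dimension $\asymp L^n$. The bandwidth $L$ runs over powers of two. Constants may depend on $G$, and $\widetilde O$ hides powers of $\log L$. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$.

**Local Convolution.** Fix any quadrature rule with $O(L^n)$ nodes and nonnegative weights that is exact for $f\overline{f'}$ with $f,f'\in\Pi_L$. Such rules exist by Tchakaloff's theorem (Appendix A). We include the identity among the nodes. A *filter of radius $r$* is a measure $\phi=\sum_h c_h\delta_h$ on the nodes in $B_r$, and
$$[\phi\star f](g)=\sum_h c_h f(gh).$$
The task is to compute the samples of $\phi\star f$ from the $c_h$ and the samples of $f\in\Pi_L$.

**Cost Model.** A bilinear algorithm has the form $(u,u')\mapsto W(Uu\odot U'u')$, where $\odot$ is the entrywise product. Its cost is the number of complex arithmetic operations, including those that apply $U,U',W$. Constants independent of the two inputs are precomputed.

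A family of algorithms indexed by $L$ is *stable* if the entries of $U,U',W$ are $L^{O(1)}$. It *solves* a task if its error is negligible on all valid inputs with entries of modulus at most one. The *exponent* of the task is the infimum of $e$ such that a stable family of cost $O(L^e)$ solves it.

Let $\omega_*(x,y,z)$ be the exponent of multiplying an $L^x\times L^y$ matrix by an $L^y\times L^z$ matrix, with sizes rounded up. Put $\omega_*=\omega_*(1,1,1)$. Recursion of a fixed exact algorithm is stable, so these numbers are at most the usual algebraic exponents. We do not know whether equality holds. They also bound the Boolean circuit complexity of exact multiplication of small-integer matrices (Appendix E).

### 2.2. Fast Fourier Transform

Let $v_\lambda\in V_\lambda$ be a unit highest weight vector and $D(\lambda)=\dim V_\lambda$. The vectors $xv_\lambda$, $x\in\widetilde G$, are the *coherent states*. Define
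$$\psi_{\lambda,x,y}(g)=\langle gxv_\lambda,yv_\lambda\rangle .$$
Inner products are linear in the first variable. Thus $\langle f,\psi_{\lambda,x,y}\rangle$ is the entry $\langle\widehat f(\lambda)yv_\lambda,xv_\lambda\rangle$ of the Fourier matrix $\widehat f(\lambda)=\int f\pi_\lambda^*\,d\mu$.

**Theorem 2.1.** *For every $L$ and every weight $\lambda$ occurring in $\Pi_L$, there are a set $X_\lambda\subset\widetilde G$ of $\widetilde O(D(\lambda))$ points and positive numbers $(p_x)_{x\in X_\lambda}$ with the following properties.*

1. *Uniformly for $f\in\Pi_L$ with $\|f\|_2\le1$, and up to negligible error,*
$$f=\sum_\lambda\sum_{x,y\in X_\lambda}F_\lambda(x,y)\psi_{\lambda,x,y},\qquad F_\lambda(x,y)=D(\lambda)^3p_xp_y\langle f,\psi_{\lambda,x,y}\rangle. \tag{1}$$
2. *The coefficients can be computed from the samples of $f$ with $\widetilde O(L^n)$ operations. A sum of the form (1), with arbitrary bounded coefficients, can be evaluated at any $M$ prescribed points with $\widetilde O(L^n+M)$ operations. Both algorithms are linear and have negligible error.*

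The proof is given in Appendices A and B.

### 2.3. Complexity of Local Convolution

For $L^{-1/2}\le r\le1$, put
$$t=\lceil (Lr)^kr^{-2N}\rceil,\qquad b=\lceil (Lr^2)^N\rceil,\qquad m=\lceil L^Nr^{-k}\rceil .$$
A *batch* consists of $t$ independent products of a $b\times b$ matrix with a $b\times m$ matrix. Its data size is $tbm\asymp L^n$.

In the next theorem, a reduction applies linear maps to each of the two inputs and to the outputs. These maps have polynomially bounded entries, and the reduction has negligible error.

**Theorem 2.2.**

1. *For $L^{-1/2}\le r\le1$, a convolution of radius $r$ reduces to $\widetilde O(1)$ batches with $\widetilde O(L^n)$ further operations.*
2. *Let $G$ be nonabelian and $r=L^{-\rho}$ with $0\le\rho<1/2$. For every $\eta>0$, a batch reduces to $O(L^\eta)$ convolutions of radius $r$ with $O(L^{n+\eta})$ further operations.*

The two parts are proved in Appendices C and D. They lead to the main result, proved in Appendix E.

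**Theorem 2.3.** *Convolution of radius $r\le L^{-1/2}$ is solved by a stable algorithm of cost $\widetilde O(L^n)$. For $0\le\rho\le1/2$, the exponent of convolution of radius $L^{-\rho}$ is exactly*
$$k(1-\rho)+2N\rho+\omega_*\big(N(1-2\rho),\,N(1-2\rho),\,N+k\rho\big). \tag{2}$$

**Sharpness of the Radius.** Let $G$ be nonabelian and $\rho<1/2$. By (2), the exponent equals $n$ if and only if
$$\omega_*(1,1,\gamma)=1+\gamma,\qquad \gamma=\frac{N+k\rho}{N(1-2\rho)}.$$
The difference of the two sides tends to zero as $\gamma\to\infty$ (Lotti & Romani, 1983), but we know of no finite $\gamma$ for which equality has been proved. The lower bound in (2) is therefore relative to matrix multiplication, and is not an unconditional superlinear bound.

## 3. Applications

**Rotation Group.** On SO(3), formula (2) reads
$$1+\rho+\omega_*(1-2\rho,1-2\rho,1+\rho).$$
Theorem 2.2 also saves work without fast matrix multiplication, as Table 1 shows.

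*Table 1. Operation counts on SO(3), up to logarithms, with schoolbook matrix products and quasi-uniform nodes.*

| Radius | Filter weights | Direct summation | Dense spectral | Theorem 2.2 |
|---|---|---|---|---|
| $1$ | $L^3$ | $L^6$ | $L^4$ | $L^4$ |
| $L^{-1/4}$ | $L^{9/4}$ | $L^{21/4}$ | $L^4$ | $L^{7/2}$ |
| $L^{-1/2}$ | $L^{3/2}$ | $L^{9/2}$ | $L^4$ | $L^3$ |

**Needlet Convolution.** Suppose the band of scale $j$ has bandwidth $O(2^j)$ and a filter of radius $O(2^{-j/2})$. Band splitting and resampling take $\widetilde O(L^n)$ operations by Theorem 2.1. Bands with $2^j\le\sqrt L$ can be handled by dense linear algebra, and the others by Theorem 2.2 with $b=O(1)$. The whole multiscale convolution therefore costs $\widetilde O(L^n)$. Its equivariance error is negligible, because exact convolution commutes with left translations.

**Other Groups.** Cutting a batch into square products gives the bound $L^{n+o(1)}(Lr^2)^{N(\omega-2)}$. Unrestricted convolution has exponent exactly $k+N\omega_*$. For example, it is $2+3\omega_*$ on SU(3), where the data size is $L^8$.

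## 4. Conclusion

Every compact connected Lie group has an almost linear numerical Fourier transform in coherent state frames. Convolution is equally fast up to radius $L^{-1/2}$, and beyond that radius its exponent is given by numerical rectangular matrix multiplication. The results are asymptotic. The logarithmic factors are large, precomputation is not counted, and no implementation is reported.

## Appendix A. Geometry of Coherent States

We work on $\widetilde G$ with the lifted metric and its Haar probability measure, again denoted by $\mu$. Put $K=(\log_2L)^2$, and write $\approx$ for equality up to negligible error. The representation theory used below is standard (Bröcker & tom Dieck, 1985).

Let $V_1,\dots,V_k$ be the fundamental representations and the coordinate characters of the torus factor, with unit highest weight vectors $v_i$. Put $\Delta_i(g)=\langle gv_i,v_i\rangle$. By treating the sign patterns separately and dualizing characters, we may assume $\lambda_i\ge0$ for all $i$. Then $V_\lambda$ is generated by $v_\lambda=\bigotimes_i v_i^{\otimes\lambda_i}$, so
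$$\psi_{\lambda,x,y}(g)=\Delta^\lambda(y^{-1}gx),\qquad \Delta^\lambda=\prod_i\Delta_i^{\lambda_i}.$$

By Weyl's formula, $D$ is a product of $N$ factors, each equal to one plus a convex combination of the coordinates. Hence $D$ is nondecreasing on $[0,\infty)^k$, and
$$D(ca)\le c^ND(a)\ \ (c\ge1),\qquad D(a+\mathbf 1)\le2^ND(a),\qquad D(a)\le(1+\max_i a_i)^N. \tag{3}$$

For $a\in[0,\infty)^k$, define the left-invariant pseudometrics
$$\theta_i(x,z)=\min_{|\zeta|=1}\|xv_i-\zeta zv_i\|,\qquad d_a(x,z)=\max_i\sqrt{a_i}\,\theta_i(x,z).$$
We have $|\Delta_i(z^{-1}x)|=1-\theta_i(x,z)^2/2$. A minimizing phase $\zeta_i$ gives
$$xv_i=\zeta_i(zv_i+e_i),\qquad \|e_i\|=\theta_i(x,z),\qquad \langle e_i,zv_i\rangle=-\tfrac12\|e_i\|^2. \tag{4}$$

The joint stabilizer of the lines $\mathbb Cv_i$ is the maximal torus $T$, and that of the vectors $v_i$ is trivial. The corresponding orbit maps are smooth embeddings of compact manifolds. Therefore
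$$\max_i\theta_i(x,z)\asymp\operatorname{dist}(xT,zT),\qquad \max_i\|gv_i-v_i\|\asymp\operatorname{dist}(g,1). \tag{5}$$

**Lemma A.1.** *A $d_a$-ball of radius $R$ has measure $\asymp1/D(a/R^2)$, uniformly in $a$ and $R$.*

*Proof.* By scaling, it suffices to treat $S=\{x:d_a(x,1)\le1\}$. Schur orthogonality gives $\int|\Delta^\nu|^2d\mu=1/D(\nu)$.

For $\nu=\lfloor a\rfloor$ we have $|\Delta^\nu|\ge2^{-k}$ on $S$. Hence $\mu(S)\le4^k/D(\nu)$.

For $\nu=\lceil(N+1)a\rceil$ we have $|\Delta^\nu|^2\le2^{-N-1}$ outside $S$. Hence
$$\frac{2^{-N}}{D(\nu)}\le\frac1{D(2\nu)}=\int|\Delta^\nu|^4d\mu\le\mu(S)+\frac{2^{-N-1}}{D(\nu)}.$$
In both cases $D(\nu)\asymp D(a)$ by (3). ∎

Volume comparison now shows that an $R$-separated set has $O(D(a/R^2))$ points. At most $O(c^{2N})$ of them lie in a ball of radius $cR$, for $c\ge1$.

Divide the weights with $0\le\lambda_i<L$ into $\widetilde O(1)$ *classes* by the conditions $a_i\le\lambda_i+1<2a_i$, where the $a_i\le L$ are powers of two. For $\lambda$ in class $a$, we have $D(\lambda)\asymp D(a)$ and
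$$|\psi_{\lambda,x,y}(g)|\le\exp\big(1-\tfrac12d_a(gx,y)^2\big). \tag{6}$$
A finite set is *$a$-sparse* if every unit $d_a$-ball contains $\widetilde O(1)$ of its points. Such a set has $\widetilde O(D(a))$ points.

We use Tchakaloff's theorem in the following form (Bayer & Teichmann, 2006). Given $q$ real integrable functions on a finite measure space, there is a positive measure with at most $q$ atoms that gives each of them the same integral.

**Lemma A.2.** *For each class $a$ there are an $a$-sparse set $X_a$ and positive numbers $p_x$ with sum one such that, for every $\lambda$ in the class,*
$$D(\lambda)\sum_{x\in X_a}p_x\,(xv_\lambda)(xv_\lambda)^*\approx I_{V_\lambda}. \tag{7}$$

*Proof.* Take a maximal $1$-separated set for $d_a$, and partition $\widetilde G$ into Borel cells contained in the unit balls about its points. On the cell with center $z$, use (4). For complex $u$ with $|u|=2$,
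$$\|zv_i+ue_i\|^2\le1+6/a_i.$$
Thus $u\mapsto\bigotimes_i(zv_i+ue_i)^{\otimes\lambda_i}$ is bounded by a constant on $|u|=2$. By Cauchy's estimate, its value at $u=1$ is within $O(2^{-K})$ of a polynomial of degree $K$ in $e_1,\dots,e_k$.

The projector $(xv_\lambda)(xv_\lambda)^*$ does not depend on the phases. It is therefore within $O(2^{-K})$ of a polynomial of degree $2K$ in the real coordinates of the $e_i$. Replace the Haar measure on each cell by $K^{O(1)}$ atoms that integrate all such scalar polynomials exactly.

A unit ball meets $O(1)$ cells, so the atoms form an $a$-sparse set. Schur's lemma gives (7) exactly for the Haar measure, and the replacement changes its left side by $O(D(\lambda)2^{-K})$. ∎

The map $u\otimes\overline{u'}\mapsto\sqrt{D(\lambda)}\langle\pi_\lambda(\cdot)u,u'\rangle$ is unitary onto the matrix coefficients of $\pi_\lambda$. Applying (7) in both tensor factors proves part 1 of Theorem 2.1, with $X_\lambda=X_a$.

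## Appendix B. Fast Fourier Transform

**Proposition B.1.** *Let $X$ be $a$-sparse and $g_1,\dots,g_M\in\widetilde G$. Consider the matrix $(\psi_{\lambda,x,y}(g_j))$, with $\lambda$ in class $a$ and $x,y\in X$. This matrix, its transpose and its adjoint can be applied with negligible error by linear circuits of size $\widetilde O(L^n+M)$.*

Summing over the classes gives part 2 of Theorem 2.1. For the coefficients, apply the adjoint to the samples of $f$ multiplied by the quadrature weights.

**Boxes.** For $\delta=1,2,4,\dots,L$, let $Z_\delta$ be a maximal $\sqrt\delta$-separated set for $d_a$. Attach each point of $X$ to a nearest point of $Z_1$, and each point of $Z_\delta$ to a nearest point of $Z_{2\delta}$. The descendants of $z\in Z_\delta$ lie within $d_a$-distance $4\sqrt\delta$ of $z$.

A *box of level $\delta$* is specified by a dyadic cube $I\subset[0,L)^k$ of side $\delta$ and two points $x_0,y_0\in Z_\delta$. It contains the triples $(\lambda,x,y)$ in which $\lambda\in I$ belongs to the class and $x,y$ descend from $x_0,y_0$. The number of boxes of level $\delta$ is
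$$O\big((L/\delta)^kD(a/\delta)^2\big)=O\big((L/\delta)^n\big). \tag{8}$$
Each box has $O(1)$ children, and a box of level one contains $\widetilde O(1)$ triples.

**Lemma B.2.** *Each box of level $\delta$ has a set $P$ of $\widetilde O(\delta^n)$ sample points with the following property. For every $g\in\widetilde G$ there are coefficients $|\ell_p(g)|\le2$, only $\widetilde O(1)$ of them nonzero, such that all functions $\psi=\psi_{\lambda,x,y}$ of the box satisfy*
$$\Big|\psi(g)-\sum_{p\in P}\ell_p(g)\psi(p)\Big|\le K^{O(1)}2^{-K}.$$

*Proof.* Replacing $(g,x,y)$ by $(y_0^{-1}gx_0,x_0^{-1}x,y_0^{-1}y)$, we may assume $x_0=y_0=1$.

*Step 1: support.* Let $S=\{g:d_a(g,1)\le10\sqrt{\delta K}\}$. For $g\notin S$,
$$d_a(gx,y)\ge10\sqrt{\delta K}-8\sqrt\delta\ge2\sqrt K.$$
By (6), we can take all coefficients equal to zero there.

*Step 2: cells.* Consider the left-invariant metric
$$\varrho(g,g')=\max\{\delta\operatorname{dist}(g,g'),\ \sqrt\delta\,d_a(g,g')\}.$$
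Put $a'=C_1\delta^2(\mathbf 1+a/\delta)$ with a large constant $C_1$. The unit $d_{a'}$-ball about the identity is a union of cosets $hT$. By (5), each of them comes within distance $1/(4\delta)$ of the identity, and $\sqrt\delta\,d_a(h,1)<1/2$ on it. A fraction $\gtrsim\delta^{-k}$ of each coset therefore lies in the open $\varrho$-ball of radius $1/2$. By Lemma A.1 and (3), this ball has measure
$$\gtrsim\frac{\delta^{-k}}{D(a')}\gtrsim\frac{\delta^{-n}}{D(a/\delta)}.$$
All such balls centered in $S$ lie in $\{g:d_a(g,1)\le11\sqrt{\delta K}\}$, which has measure $O(K^N/D(a/\delta))$. Hence $S$ is covered by $O(\delta^nK^N)$ unit $\varrho$-balls with centers in $S$.

*Step 3: approximation on a cell.* Fix a center $g_0\in S$ and write $g=g_0h$ with $\varrho(h,1)\le1$. Fix $i$, and let $\zeta_i$ be a minimizing phase for $\theta_i(h,1)$. Write the action of $h$ on $V_i$ as $\zeta_i(I+E_i)$. With $\kappa=(\delta a_i)^{-1/2}$, we have
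$$|\zeta_i-1|+\|E_i\|\le C/\delta,\qquad \|E_iv_i\|=\|E_i^*v_i\|\le\kappa,\qquad |\langle E_iv_i,v_i\rangle|\le\kappa^2.$$
The first bound uses $|\zeta_i-1|\le2\|hv_i-v_i\|$. The others follow from (4) and the unitarity of $I+E_i$.

The vectors $xv_i$ and $g_0^{-1}yv_i$ lie within $\varepsilon=14\sqrt{\delta K/a_i}$ of unimodular multiples of $v_i$. Thus $z_i=\langle E_ixv_i,g_0^{-1}yv_i\rangle$ satisfies
$$|z_i|\le\kappa^2+2\kappa\varepsilon+C\varepsilon^2/\delta\le CK/a_i.$$
Let $\lambda^0$ be the lowest corner of $I$. Put $A_i=\Delta_i(y^{-1}g_0x)$, which does not depend on $h$ and has modulus at most one. Then
$$\Delta_i(y^{-1}gx)^{\lambda_i}=\zeta_i^{\lambda_i^0}\,\big(1+(\zeta_i-1)\big)^{\lambda_i-\lambda_i^0}\,(A_i+z_i)^{\lambda_i}.$$
All three factors have modulus at most one. Since $\lambda_i-\lambda_i^0<\delta$ and $\lambda_i<2a_i$, the $j$th terms of both binomial expansions are at most $(CK)^j/j!$. Truncation at $j=C'K$ leaves an error at most $2^{-K}$.

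Hence $\psi$ is within $O(2^{-K})$ of $\prod_i\zeta_i^{\lambda_i^0}$ times a polynomial of degree $O(K)$ in the $\zeta_i$ and the entries of the $E_i$. These functions of $h$ form a space $\mathcal W$ of bounded functions. It has dimension $K^{O(1)}$ and does not depend on $(\lambda,x,y)$.

*Step 4: interpolation.* Fix a basis of $\mathcal W$. Choose $\dim\mathcal W$ points of the cell at which the modulus of its evaluation determinant is at least half the supremum. By Cramer's rule, the Lagrange functions $\ell_p$ are bounded by two. Interpolation is exact on $\mathcal W$, so its error on $\psi$ is at most $(1+2\dim\mathcal W)\,O(2^{-K})$. Let $P$ be the union of these points over the cells. ∎

*Proof of Proposition B.1.* Given coefficients $F$, attach to each box the partial sum of $F_\lambda(x,y)\psi_{\lambda,x,y}$ over its triples. We compute this sum on the sample set of the box. At level one we sum directly. At higher levels we evaluate the sums of the children by Lemma B.2 and add them.

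A box of level $\delta$ costs $\widetilde O(\delta^n)$ operations, so each level costs $\widetilde O(L^n)$ by (8). There are $O(1)$ boxes of level $L$. One more interpolation evaluates their sums at each $g_j$ with $\widetilde O(1)$ operations.

Suppose $\sum|F_\lambda(x,y)|\le1$, and let $\epsilon_\delta$ be the largest error at level $\delta$. Then $\epsilon_1=0$ and
$$\epsilon_{2\delta}\le K^{C}(\epsilon_\delta+2^{-K}).$$
There are $\sqrt K+1$ levels, so the final error is at most $K^{O(\sqrt K)}2^{-K}$, which is negligible.

Reversing the edges of a linear circuit gives a circuit of comparable size for the transpose. Conjugating its constants gives the adjoint. ∎

## Appendix C. From Convolution to Matrix Products

We prove part 1 of Theorem 2.2. Lift the nodes of the filter to points of $\widetilde G$ within distance $r$ of the identity. It suffices to treat one class $a$, with $X=X_a$.

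Compute the matrices $F_\lambda$ of (1), setting $F_\lambda=0$ if $\lambda$ is not a weight of $G$. By Proposition B.1, we can also compute
$$\Psi_\lambda(x',x)=\sum_hc_h\psi_{\lambda,x,x'}(h),\qquad x,x'\in X,$$
for all weights of the class. Expanding $\sum_hc_hhxv_\lambda$ by (7) shows that the class contributes, up to negligible error,
$$\sum_{\lambda,x',y}D(\lambda)p_{x'}\,(\Psi_\lambda F_\lambda)(x',y)\,\psi_{\lambda,x',y}$$
to $\phi\star f$. This sum can be evaluated by Proposition B.1. It remains to compute the products $\Psi_\lambda F_\lambda$.

**Block Structure.** Put $a_i^*=\min(a_i,r^{-2})$. Partition $X$ into clusters contained in unit $d_{a^*}$-balls about a maximal $1$-separated set. There are $O(D(a^*))=O(r^{-2N})$ clusters.

Every filter node satisfies $\theta_i(hx,x)\le Cr$, so $d_{a^*}(hx,x)\le C$. Let $x$ lie in the cluster with center $z$. Since $d_a\ge d_{a^*}$, estimate (6) shows that $\Psi_\lambda(x',x)$ is negligible unless
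$$d_{a^*}(x',z)\le C\sqrt K. \tag{9}$$
By Lemma A.1, the ball (9) is covered by $O(K^ND(a)/D(a^*))$ unit $d_a$-balls. Since $a\le Lr^2a^*$, we have $D(a)/D(a^*)\le b$ by (3). The ball (9) thus contains $\widetilde O(b)$ points of $X$. Each cluster therefore contributes one block of $\Psi_\lambda$, of order $\widetilde O(b)$.

**Dependence on the Weight.** Fix $z$. For the points $x$ in (9), choose phases $\zeta_i(x)$ as in (4), so that $\|e_i\|^2\le CK/a_i^*$. For two such points and a filter node $h$, put
$$u_i=\overline{\zeta_i(x)}\,\zeta_i(x')\,\Delta_i(x'^{-1}hx)=\langle h(zv_i+e_i),\,zv_i+e_i'\rangle .$$
Then $|u_i|\le1$. By the last identity in (4),
$$|u_i-1|\le Cr+CK/a_i^*\le C'K(r+1/a_i). \tag{10}$$
After scaling its rows and columns by $\zeta(x')^\lambda$ and $\overline{\zeta(x)}^{\,\lambda}$, the block becomes
$$\widetilde\Psi_\lambda(x',x)=\sum_hc_h\prod_iu_i^{\lambda_i}.$$

Cut the class into $O((Lr)^k)$ rectangles $J$, each with at most $\min(a_i,1/r)$ integer points in direction $i$. Let $\lambda^0$ be the lowest corner of $J$. On $J$,
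$$u_i^{\lambda_i}=u_i^{\lambda_i^0}\sum_j\binom{\lambda_i-\lambda_i^0}{j}(u_i-1)^j .$$
By (10), the $j$th term is at most $(CK)^j/j!$. Every entry of $\widetilde\Psi_\lambda$ is therefore negligibly close on $J$ to a polynomial in $\lambda$ of degree $O(K)$.

Let $(q_j)$ be an orthonormal basis of these polynomials in $\ell^2(J)$. It has $\widetilde O(1)$ elements, and orthogonal projection gives
$$\widetilde\Psi_\lambda\approx\sum_jq_j(\lambda)A_j,\qquad A_j=\sum_{\lambda\in J}\overline{q_j(\lambda)}\,\widetilde\Psi_\lambda .$$

**Counting.** For each $(z,J,j)$, take the rows of $F_\lambda$ in the cluster and multiply row $x$ by $\zeta(x)^\lambda$. Place these matrices side by side for $\lambda\in J$, and multiply the result by $A_j$. Undoing the row phases and summing with the factors $q_j(\lambda)$ yields $\Psi_\lambda F_\lambda$ up to negligible error.

There are $\widetilde O(t)$ products. Their left factors have order $\widetilde O(b)$, and their right factors have at most $r^{-k}|X|=\widetilde O(m)$ columns. They fit into $\widetilde O(1)$ batches.

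Forming all the $A_j$ costs $\widetilde O(L^kr^{-2N}b^2)\le\widetilde O(L^n)$ operations. The remaining scalings and additions cost $\widetilde O(tbm)=\widetilde O(L^n)$. All the linear maps have polynomially bounded entries. ∎

## Appendix D. From Matrix Products to Convolution

We prove part 2 of Theorem 2.2. Let $0<\eta<1/2-\rho$, and put
$$s=L^{-1/2+\eta},\qquad \Lambda=L^{\rho+\eta}.$$
We use the class with $a_i=L/2$ for all $i$.

The manifold $\widetilde G/T$ has dimension $2N$. Choose $\asymp r^{-2N}$ points $z\in\widetilde G$ whose cosets are $r$-separated. For each $z$, choose a set $X_z$ of $b'\asymp(r/s)^{2N}$ points within distance $r/4$ of $z$, with $s$-separated cosets.

The union $X$ is $a$-sparse and has $\asymp L^{N-2N\eta}$ points. By (5) and (6), the vectors $xv_\lambda$, $x\in X$, are orthonormal up to negligible errors for every $\lambda$ in the class.

**Encoding the Left Factors.** Let $\chi$ be a real smooth function supported in $(-2,2)^k$ and equal to one on $[-1,1]^k$. Choose $\asymp(L/\Lambda)^k$ points $\nu$ such that the cubes $\nu+(-2\Lambda,2\Lambda)^k$ are disjoint and lie in the range of the class. Given $b'\times b'$ matrices $A^{\nu,z}$ with entries of modulus at most one, define
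$$\varphi(g)=\sum_{\nu,z}\ \sum_{x,x'\in X_z}A^{\nu,z}(x',x)\sum_\lambda D(\lambda)\chi\Big(\frac{\lambda-\nu}{\Lambda}\Big)\overline{\psi_{\lambda,x,x'}(g)}. \tag{11}$$
For $\lambda\in\nu+[-\Lambda,\Lambda]^k$, Schur orthogonality gives
$$\int\varphi\,\pi_\lambda\,d\mu=\sum_z\sum_{x,x'\in X_z}A^{\nu,z}(x',x)\,(x'v_\lambda)(xv_\lambda)^*. \tag{12}$$

**Localization.** We claim that $\varphi$ is negligible at distance greater than $r$ from the identity. Put $g'=x'^{-1}gx$ and $u_i=\Delta_i(g')$. The innermost sum in (11) is the conjugate of
$$\Sigma=\sum_\lambda w(\lambda)u^\lambda,\qquad w(\lambda)=D(\lambda)\chi\big((\lambda-\nu)/\Lambda\big).$$
If some $|u_i|\le1-s^2$, then $\Sigma$ is negligible, because $\lambda_i\asymp L$.

Differences of order $M$ of $w$ are $O_M(L^N\Lambda^{-M})$. Summation by parts in $\lambda_i$ gives
$$|1-u_i|^M|\Sigma|\le C_ML^{N+k}\Lambda^{-M}.$$
Thus $\Sigma$ is also negligible if some $|1-u_i|\ge rL^{-\eta/2}$.

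In the remaining case, every $i$ satisfies
$$\|g'v_i-v_i\|\le\sqrt{1-|u_i|^2}+|1-u_i|\le\sqrt2\,s+rL^{-\eta/2}=o(r).$$
By (5), $\operatorname{dist}(gx,x')=o(r)$. Hence $\operatorname{dist}(g,1)\le o(r)+\operatorname{dist}(x',x)<r$ for large $L$, which proves the claim.

Now average $\varphi$ over the kernel of $\widetilde G\to G$. This keeps exactly the weights of $G$ in (11), and gives a function on $G$ that is negligible outside $B_r$. Let $c_h$ be its value at the node $h$ times the quadrature weight. By exactness, $\sum_hc_h\pi_\lambda(h)$ equals (12) for the weights of $G$ in question. Deleting the nodes outside $B_r$ changes this negligibly and produces a filter $\phi$ of radius $r$.

**Encoding the Right Factors.** Let
$$f=\sum_\lambda\sum_{x,y\in X}F_\lambda(x,y)\psi_{\lambda,x,y},$$
where $\lambda$ runs over the weights of $G$ in the cubes $\nu+[-\Lambda,\Lambda]^k$, and the bounded coefficients are arbitrary. Each cube contains $\asymp\Lambda^k$ such weights, since they are cut out by a sublattice of finite index. For $\lambda$ in the cube about $\nu$ and $x'\in X_z$, equation (12) and near orthonormality give
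$$D(\lambda)\langle\phi\star f,\psi_{\lambda,x',y}\rangle\approx\sum_{x\in X_z}A^{\nu,z}(x',x)F_\lambda(x,y).$$

The filter weights, the samples of $f$ and these inner products are all computed with $\widetilde O(L^n)$ operations by Proposition B.1.

One convolution thus performs $\gtrsim tL^{-k\eta}$ independent products. Their left factors have order $\gtrsim bL^{-2N\eta}$, and their right factors have $\gtrsim\Lambda^k|X|\gtrsim mL^{-2N\eta}$ columns. Cutting into blocks reduces a batch to $L^{O(\eta)}$ convolutions. Since $\eta$ can be arbitrarily small, the result follows. ∎

## Appendix E. Proof of Theorem 2.3

The next lemma adapts the direct sum argument of Schönhage (1981) to numerical algorithms.

**Lemma E.1.** *The exponent of $\lceil L^\tau\rceil$ independent products of format $L^x\times L^y$ by $L^y\times L^z$ is $\tau+\omega_*(x,y,z)$.*

*Proof.* The upper bound is immediate. For the lower bound, put $t_0=\lceil L^\tau\rceil$ and suppose a stable family of cost $O(L^e)$ solves the task.

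The three flattenings of the exact tensor have full rank and smallest singular value at least one. They keep full rank under a negligible perturbation. The algorithm therefore uses at least $t_0Q$ products, where $Q$ is the largest number of entries among the three matrices. Choose an integer $S=O(L^{e-\tau})$ such that it uses at most $t_0S$ products. Then $S\ge Q$.

The algorithm is a bilinear identity with a negligible error tensor, so it can be applied to matrix blocks. It reduces $t_0$ products of block matrices to at most $t_0S$ products of blocks. Arrange these in $S$ groups of size $t_0$ and repeat, for a fixed number $J$ of levels.

At level $j=0,\dots,J-1$ there are $S^j$ groups, whose blocks have at most $Q^{J-j-1}$ entries. Applying $U,U',W$ as dense matrices gives total cost $O(JL^CS^J)$, with $C$ independent of $J$. For fixed $J$, the resulting algorithm is stable and has negligible error.

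Padding shows that $\omega_*$ is homogeneous of degree one. Hence
$$J\omega_*(x,y,z)\le C+J(e-\tau).$$
Let $J\to\infty$. ∎

This recursion has boundedly many dense linear stages with polynomially bounded entries, so $O(\log L)$ bits per number suffice for any fixed inverse polynomial accuracy. With $\tau=0$, rounding the outputs gives Boolean circuits of size $O(L^{\omega_*(x,y,z)+\eta})$ for exact products of integer matrices with $O(\log L)$-bit entries. This justifies the remark in Section 2.1.

*Proof of Theorem 2.3.* For $r=L^{-1/2}$ we have $b=1$, so a batch costs $O(L^n)$ operations. Part 1 of Theorem 2.2 gives the first assertion, which also covers all smaller radii.

Let $e$ be the exponent of convolution of radius $L^{-\rho}$. With the filter $\delta_1$, an algorithm approximates the identity on $\Pi_L$, so it uses at least $\dim\Pi_L$ products. Thus $e\ge n$.

By Lemma E.1, expression (2) is the exponent of a batch. Part 1 of Theorem 2.2 shows that $e$ is at most this value. If $G$ is abelian or $\rho=1/2$, the value is $n$ and we are done.

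Otherwise, apply part 2 of Theorem 2.2. Stability keeps the negligible errors in the inputs negligible in the outputs. The batch therefore has exponent at most $\max(e,n)+\eta=e+\eta$ for every $\eta>0$. This proves (2). ∎
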